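# The Exact Approximation Factor for Parameter Estimation in Lipschitz Parameter-Affine Dynamic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex approximations to estimation problems with parameter-affine dynamics and full state measurements are known to be accurate when the data lie close to a model trajectory. This paper asks what can be guaranteed for arbitrary data. The model is split into a known linear part and a remainder, assumed globally $\ell$-Lipschitz in the state. Only the parameters and the initial state are constrained, to a compact convex set. The answer is a factor $\rho$ that depends only on the splitting, on $\ell$ and on the horizon $N$. A cutting-plane method without initial guess reaches $\rho$ times the globally optimal cost, up to an arbitrarily small additive term. If the model is also affine in the state, one semidefinite program suffices. Every smaller factor is NP-hard to reach when the numbers of states and parameters may grow. For the prediction error splitting, $\rho=1+\ell^2+\dots+\ell^{2N}$. At $\ell=1$ this is $N+1$, whereas the existing two-step convex method can lose a factor of order $N^2$.**

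## I. Introduction

Let arbitrary state measurements $\bar x(0),\dots,\bar x(N)\in\mathbb R^{n_x}$, $N\ge1$, be given. The parameter estimation problem (PEP) studied here is

$$\min_{p,x(0),\dots,x(N)}\ \sum_{k=0}^N\|x(k)-\bar x(k)\|^2\tag{1}$$

subject to

$$x(k+1)=\Phi_k(x(k))+\Gamma_k(x(k))p,\qquad 0\le k<N,\tag{2}$$

$$\theta=(x(0),p)\in\Theta=\mathbb X_0\times\mathbb P.\tag{3}$$

Norms are Euclidean, since a positive definite weight in (1) can be absorbed into the coordinates. Bold letters denote stacked sequences. The solution of (2) is $\mathbf x(\theta)$, its cost is $J(\theta)=\|\mathbf x(\theta)-\bar{\mathbf x}\|^2$, and the global minimum is $J^*$.

Bonilla, Diehl, Logist, De Moor and Van Impe [1], building on [2], convexify this problem through a *splitting* of the model, written here as

$$\Phi_k(x)+\Gamma_k(x)p=C_kx+h_k(x,p)\tag{4}$$

with known matrices $C_k$. For a sequence $\mathbf z$, let $T(\mathbf z,\theta)$ be the solution of

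$$x(k+1)=C_kx(k)+h_k(z(k),p)\tag{5}$$

that starts at $x(0)$. It is affine in $\theta$, and $T(\mathbf x(\theta),\theta)=\mathbf x(\theta)$.

Step 1 of [1] minimizes $\|T(\bar{\mathbf x},\theta)-\bar{\mathbf x}\|^2$. The choice $C_k=0$ gives the prediction error method, and the predator-prey example of [1] uses $C_k=I$. Step 2 solves the PEP linearized at the result of Step 1. Under regularity conditions, the remaining error is of second order in the noise.

That assessment is local. Real data need not be close to any trajectory, and a method intended to work without an initial guess invites a global question. *For a given splitting, within what factor of $J^*$ can a convex approximation be guaranteed to come, whatever the data?*

For globally Lipschitz remainders $h_k$, this paper contributes (1) convex procedures that attain a computable factor $\rho$, (2) a proof that no polynomial-time method improves on $\rho$ over this class unless P = NP, and (3) formulas for $\rho$, or its limit, for the usual splittings. The constraints on $x(1),\dots,x(N)$ allowed in [1] are not treated.

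The closest earlier results concern convex surrogates for $J$. Tobenkin, Manchester and Megretski [3] construct convex upper bounds on the simulation error for a broader, implicit model class. These bounds have finite minima, which vanish for exact data; see also [4]. Cifuentes [5] gives a semidefinite relaxation of structured total least squares that is exact at low noise. These guarantees do not bound the ratio to $J^*$ for arbitrary data.

Several ingredients are borrowed. Using the residual $\mathbf x-\bar{\mathbf x}$ as a multiplier appears in [3] and underlies pseudo-linear regression [6]. The weights below are diagonal scalings of the kind used in robust control [7]. The limit $1/(1-\kappa^2)$ in Theorem 3 has the form of the Tsitsiklis–Van Roy bound for linear projected fixed-point equations [8], whose statistical optimality is studied in [9]. Lemma 3 is a variant of known hardness results for quadratic maximization [10], [11].

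Section II presents the convex procedures and Section III states their guarantees. The theorems are proved in Section IV. Section V works out two examples, and Section VI concludes.

## II. The Convex Approach

Let $\ell>0$ be a Lipschitz constant of the remainders in the state. One procedure is given for general models and one for models that are also affine in the state.

### A. Time weights

Write $\Delta_k\mathbf a=a(k+1)-C_ka(k)$. Weights $w_0,\dots,w_{N-1}\ge0$, completed by $w_N=0$, are called *admissible* if

$$\sum_{k=1}^{N}(1+w_k)\|a(k)\|^2\le\frac1{\ell^2}\sum_{k=0}^{N-1}w_k\|\Delta_k\mathbf a\|^2\quad\text{whenever }a(0)=0.\tag{6}$$

This is a linear matrix inequality in $w$. Since $\|\Delta_k\mathbf a\|^2\ge\frac12\|a(k+1)\|^2-\|C_k\|^2\|a(k)\|^2$, it holds strictly when each $w_{k-1}$ is large enough relative to $w_k$. Define

$$\gamma=\min_{w\ \text{admissible}}\ \max_k w_k>0,\qquad \rho=1+\gamma.\tag{7}$$

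For optimal weights, set $D=\operatorname{diag}(w_0I,\dots,w_NI)$ and $P=I+D$. None of these quantities depends on the data.

### B. General models: cuts from simulated trajectories

Given $\theta$, simulate $\mathbf x=\mathbf x(\theta)$. Step 1 is now weighted by $P$ and evaluated along $\mathbf x$ instead of $\bar{\mathbf x}$:

$$\min_{\vartheta\in\Theta}\ \|T(\mathbf x,\vartheta)-\bar{\mathbf x}\|_P^2.\tag{8}$$

The first-order term of this cost at $\vartheta=\theta$ defines the affine function

$$L_\theta(\vartheta)=J(\theta)+2\langle\mathbf x-\bar{\mathbf x},\,T(\mathbf x,\vartheta)-\mathbf x\rangle_P.\tag{9}$$

The procedure is the central-cut ellipsoid method [12] with the following rules.

- If the current center $\theta$ is outside $\Theta$, cut with a separating hyperplane.
- Otherwise simulate the model and keep the half-space $\{\vartheta:L_\theta(\vartheta)\le J(\theta)\}$. Stop if $L_\theta$ is constant.
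- Return the feasible center of least cost.

No derivatives of the model are required.

### C. State-affine models: one semidefinite program

Suppose that

$$h_k(x,p)=M_k(p)x+b_k(p),\qquad M_k,\ b_k\ \text{affine in }p.\tag{10}$$

Define square block matrices $W$ and $M=M(p)$ by

$$W\mathbf a=(a(0),\Delta_0\mathbf a,\dots,\Delta_{N-1}\mathbf a),\qquad M\mathbf a=(0,M_0a(0),\dots,M_{N-1}a(N-1)).$$

Let $\mathbf e=\mathbf e(\theta)$ collect the prediction errors

$$e(0)=x(0)-\bar x(0),\qquad e(k+1)=\Phi_k(\bar x(k))+\Gamma_k(\bar x(k))p-\bar x(k+1).$$

The matrix $W-M$ is unit lower triangular, and $(W-M)(\mathbf x(\theta)-\bar{\mathbf x})=\mathbf e$. Hence

$$J(\theta)=\mathbf e^T\left(WW^T-WM^T-MW^T+MM^T\right)^{-1}\mathbf e.\tag{11}$$

Step 1 of [1] keeps only $WW^T$ in this expression. However, the two cross terms are affine in $p$ and can be kept as well. With $E=\operatorname{diag}(0,I,\dots,I)$, set

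$$\Sigma(p)=WW^T-WM^T-MW^T+\ell^2E,\qquad V(\theta)=\mathbf e^T\Sigma(p)^{-1}\mathbf e.\tag{12}$$

Minimizing $V$ is the convex problem

$$\min_{\theta\in\Theta,\ \zeta}\ \zeta\quad\text{subject to}\quad\begin{bmatrix}\zeta&\mathbf e(\theta)^T\\ \mathbf e(\theta)&\Sigma(p)\end{bmatrix}\succeq0.\tag{13}$$

Here $\Sigma$ is block tridiagonal, and the weights $w_k$ are not needed.

## III. Assessment of the Approximation Factor

The following assumptions are used.

- A1: $\Theta$ is nonempty, compact and convex.
- A2: $\|h_k(x,p)-h_k(x',p)\|\le\ell\|x-x'\|$ for all $k$, all $x,x'\in\mathbb R^{n_x}$ and all $p\in\mathbb P$.

They make $J$ continuous on $\Theta$. Its maximum is denoted by $J_{\max}$. Nothing is assumed about noise, identifiability or model correctness.

On $\mathbb R^{rn_x}$, the symbol $C_k$ stands for $I_r\otimes C_k$, that is, $r$ *copies* of the splitting. Condition (6) decouples over the copies, so $\rho$ does not depend on $r$.

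*Lemma 1:* Let $a(k)\in\mathbb R^{rn_x}$ and $s\in\mathbb R^N$ satisfy

$$a(0)=0,\qquad\|\Delta_k\mathbf a\|^2\le\ell^2\left(\|a(k)\|^2+s_k^2\right),\quad 0\le k<N.\tag{14}$$

Then $\|\mathbf a\|^2\le\gamma\|s\|^2$. For some $r$, equality is attained with $\|s\|=1$.

*Proof:* Inserting (14) in (6) gives $\|\mathbf a\|^2\le\sum_kw_ks_k^2\le\gamma\|s\|^2$.

For the equality, write (7) as the minimization of $g$ subject to (6) and $0\le w_k\le g$. This program is strictly feasible, so optimal multipliers exist and there is no duality gap. Write the multiplier of $w_k\le g$ as $s_k^2$. Write the positive semidefinite multiplier of (6) as $\sum_{i=1}^r\mathbf a_i\mathbf a_i^T$, and stack the $a_i(k)$ into $a(k)$, with $a(0)=0$. Then

$$\gamma=\inf_{g\in\mathbb R,\,w\ge0}\Big\{\|\mathbf a\|^2+g(1-\|s\|^2)+\sum_{k<N}w_k\big(s_k^2+\|a(k)\|^2-\ell^{-2}\|\Delta_k\mathbf a\|^2\big)\Big\}.$$

Finiteness forces $\|s\|=1$ and (14). The infimum then equals $\|\mathbf a\|^2$. ■

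*Lemma 2:* Under A2, all $\theta,\vartheta\in\Theta$ satisfy

$$L_\theta(\vartheta)\le\rho J(\vartheta).\tag{15}$$

*Proof:* Put $\mathbf x=\mathbf x(\theta)$, $\mathbf x'=\mathbf x(\vartheta)$ and

$$\mathbf v=\mathbf x-\bar{\mathbf x},\qquad\mathbf d=\mathbf x-\mathbf x',\qquad\mathbf u=T(\mathbf x,\vartheta)-T(\mathbf x',\vartheta).$$

By (5) and A2, $u(0)=0$ and $\|\Delta_k\mathbf u\|\le\ell\|d(k)\|$. Therefore (6) gives $\|\mathbf u\|_P^2\le\|\mathbf d\|_D^2$. Let $\tau=\gamma/\rho$. Using $P\preceq\rho I$,

$$\begin{aligned}2\tau\langle\mathbf v,\mathbf d-\mathbf u\rangle_P&\ge2\tau\langle\mathbf v,\mathbf d\rangle_P-\tau^2\|\mathbf v\|_P^2-\|\mathbf d\|_D^2\\&=\|\mathbf d\|^2-\|\mathbf d-\tau\mathbf v\|_P^2\\&\ge\|\mathbf d\|^2-\rho\|\mathbf d-\tau\mathbf v\|^2\\&=\tau\|\mathbf v\|^2-\gamma\|\mathbf d-\mathbf v\|^2.\end{aligned}$$

The last line equals $\tau(J(\theta)-\rho J(\vartheta))$. Since $T(\mathbf x',\vartheta)=\mathbf x'$, one has $\mathbf d-\mathbf u=\mathbf x-T(\mathbf x,\vartheta)$. Division by $\tau$ gives (15). ■

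*Corollary 1:* Under A1 and A2, if $\theta$ solves problem (8) formed at its own trajectory, then $J(\theta)\le\rho J^*$.

*Proof:* The optimality condition for (8) reads $L_\theta\ge J(\theta)$ on $\Theta$. Apply (15) at a global minimizer. ■

For $C_k=0$, such points solve a time-weighted pseudo-linear regression. Convergence of the plain repetition of (8) is not claimed, and the cuts make it unnecessary.

*Theorem 1 (the factor is attained):* Let A1 and A2 hold.

(a) Suppose that $\Theta$ has dimension $n$ and a separation oracle. Suppose also that, within its given affine hull, it contains a ball of radius $R_0$ and lies in a given ball of radius $R_1$. For $0<\varepsilon<1$, after at most $1+2n(n+1)\ln\frac{R_1}{\varepsilon R_0}$ iterations, the procedure of Section II-B returns $\hat\theta\in\Theta$ with

$$J(\hat\theta)\le\rho\,(J^*+\varepsilon J_{\max}).\tag{16}$$

(b) If (10) holds, then $V$ is convex on $\Theta$ and

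$$V(\theta)\le J(\theta)\le\rho V(\theta),\qquad\theta\in\Theta.\tag{17}$$

In particular, every solution $\hat\theta$ of (13) satisfies $V(\hat\theta)\le J^*\le J(\hat\theta)\le\rho J^*$.

For rational models of the form (10) on a box, the values and gradients of $V$ are computable exactly in polynomial time. The ellipsoid method [12] therefore reaches cost $\rho J^*+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. The next theorem concerns this same class.

*Theorem 2 (the factor is optimal):* Fix a rational $\ell>0$.

(a) Fix $N$, rational matrices $C_k$ and $1\le\rho'<\rho$. There is $\varepsilon_0>0$ such that it is NP-hard to find $\theta\in\Theta$ with

$$J(\theta)\le\rho'J^*+\varepsilon_0\tag{18}$$

for rational models satisfying A2 and (10) on a box $\Theta$. The number of parameters and the number of copies of the splitting are part of the input.

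(b) Let $C_k=0$ and $\ell\le1$, and let $N$ and the number of parameters be part of the input. Then the same hardness holds with a *scalar* state for every $1\le\rho'<1/(1-\ell^2)$. For $\ell=1$ this means every constant.

(c) For every splitting and horizon, some model satisfying A1, A2 and (10), with copies of that splitting, admits no convex function $\tilde V$ with $\tilde V\le J\le\rho'\tilde V$ on $\Theta$ for any $1\le\rho'<\rho$.

*Theorem 3 (values of the factor):*

(a) If $C_k=0$, then $\rho=1+\ell^2+\dots+\ell^{2N}$.

(b) Let $C_k=C$ have spectral radius below one, and put $\kappa=\ell\max_{|z|=1}\|(zI-C)^{-1}\|$. If $\kappa<1$, then

$$\rho\le\frac1{1-\kappa^2}\ \text{ for all }N,\qquad\lim_{N\to\infty}\rho=\frac1{1-\kappa^2}.\tag{19}$$

If $\kappa\ge1$, then $\rho\ge1+\ell^2N$.

(c) Let $C_k=I$ and $\ell=\lambda/N$ with $\lambda>0$ fixed. As $N\to\infty$, $\rho$ tends to $1+g$, where $g>0$ is the unique solution of

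$$\Lambda(g):=\frac12\ln(1+2g)+\frac{\arctan\sqrt{1+1/g}}{\sqrt{1+1/g}}=\lambda.\tag{20}$$

By part (b), $\rho$ is bounded independently of the horizon exactly under the small-gain condition $\kappa<1$. Part (c) covers Euler discretizations on a fixed time interval, where $\lambda$ is the Lipschitz constant of the vector field times the length of the interval. For example, $\lambda=1$ gives a limiting factor of about $1.57$.

## IV. Proofs of the Theorems

### A. Proof of Theorem 1

*(a)* Let $\theta^*$ be a global minimizer. If some $L_\theta$ is constant, then $J(\theta)=L_\theta(\theta^*)\le\rho J^*$ by Lemma 2.

Otherwise, each iteration multiplies the volume of the ellipsoid by at most $e^{-1/(2(n+1))}$. After the stated number of iterations, this volume is smaller than that of $(1-\varepsilon)\theta^*+\varepsilon\Theta\subset\Theta$. Some point $\vartheta=(1-\varepsilon)\theta^*+\varepsilon\theta'$ with $\theta'\in\Theta$ has therefore been discarded. Being feasible, it was discarded at a feasible center $\theta$. By Lemma 2,

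$$J(\theta)<L_\theta(\vartheta)=(1-\varepsilon)L_\theta(\theta^*)+\varepsilon L_\theta(\theta')\le\rho(J^*+\varepsilon J_{\max}).$$

*(b)* A2 gives $\|M_k\|\le\ell$. Hence $Z=(\ell^2E-MM^T)^{1/2}$ is well defined and block diagonal, with

$$Z_0=0,\qquad M_kM_k^T+Z_{k+1}^2=\ell^2I.\tag{21}$$

Moreover, $\Sigma=(W-M)(W-M)^T+Z^2\succ0$. Comparison with (11) gives $V\le J$. By the Schur complement, the constraint in (13) describes the epigraph of $V$, so $V$ is convex.

For the upper bound, define

$$\mathbf y=(W-M)^T\Sigma^{-1}\mathbf e,\qquad\boldsymbol\sigma=Z\Sigma^{-1}\mathbf e.$$

Then $V=\|\mathbf y\|^2+\|\boldsymbol\sigma\|^2$ and $\mathbf e=(W-M)\mathbf y+Z\boldsymbol\sigma$. The sequence $\mathbf a=\mathbf x(\theta)-\bar{\mathbf x}-\mathbf y$ thus satisfies $(W-M)\mathbf a=Z\boldsymbol\sigma$, that is,

$$a(0)=0,\qquad\Delta_k\mathbf a=M_ka(k)+Z_{k+1}\sigma(k+1).$$

By (21), the matrix $[M_k\ \ Z_{k+1}]$ has norm $\ell$. Hence (14) holds with $s_k=\|\sigma(k+1)\|$. Lemma 1 and the Cauchy–Schwarz inequality yield

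$$\sqrt J\le\|\mathbf y\|+\sqrt\gamma\,\|\boldsymbol\sigma\|\le\sqrt{(1+\gamma)V}.\qquad■$$

### B. Proof of Theorem 2

The reduction starts from the following consequence of the PCP and parallel repetition theorems [13], [14].

*Label Cover.* For every $\delta>0$ there are finite alphabets $\mathcal A,\mathcal B$ for which the following task is NP-hard. The input is a bipartite graph with a map $\phi_e:\mathcal A\to\mathcal B$ on each edge $e=(i,j)$. Left vertices receive labels in $\mathcal A$ and right vertices in $\mathcal B$. An edge is satisfied if $\phi_e$ sends the label of $i$ to the label of $j$. One must distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\delta$.

*Lemma 3:* Fix a rational $\delta\in(0,1)$. Given a perfect square $m$ and a rational affine vector function $c(t,\pi)$ on a box $[-1,1]^m\times[0,1]^{m'}$, it is NP-hard to distinguish these cases:

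- Yes: some point of the box has $c=0$ and $t\in\{\pm1\}^m$.
- No: every point of the box with $\|c\|\le1$ has $\|t\|^2\le14\delta m$.

*Proof:* Introduce a variable $\pi_i(\alpha)$ for each vertex $i$ and each of its labels $\alpha$. Introduce $t_{e,\chi}$ for each edge $e$ and each $\chi\in\{\pm1\}^{\mathcal B}$. Repeating all edges equally often makes $m$ a square. The components of $\delta c$ are

$$\sum_\alpha\pi_i(\alpha)-1,\qquad\pi_j(\beta)-\sum_{\phi_e(\alpha)=\beta}\pi_i(\alpha),\qquad t_{e,\chi}-\chi^T\pi_j.$$

The first is taken for all vertices, and the others for all $e=(i,j)$, $\beta$ and $\chi$. The indicator vectors of a labeling that satisfies all edges give the Yes case.

Suppose instead that every labeling satisfies at most a fraction $\delta$, and let $\|c\|\le1$. Each displayed expression is then at most $\delta$ in absolute value, so each $\pi_i$ has total mass in $(0,2]$. Drawing labels independently from the normalized vectors shows that

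$$\operatorname{avg}_e\sum_\alpha\pi_i(\alpha)\pi_j(\phi_e(\alpha))\le4\delta.$$

The second family of expressions gives $\|\pi_j\|^2\le\sum_\alpha\pi_i(\alpha)\pi_j(\phi_e(\alpha))+2\delta$. Hence $\operatorname{avg}_e\|\pi_j\|^2\le6\delta$. Finally, $\operatorname{avg}_\chi(\chi^T\pi_j)^2=\|\pi_j\|^2$, so $\|t\|^2/m\le12\delta+2\delta^2\le14\delta$. ■

*Part (a).* Take the extremal pair of Lemma 1, with $s_k\ge0$. For small $\eta>0$, replace $\mathbf a$ by $(1-\eta)\mathbf a$ and $s_k$ by $(1-\eta)s_k+\eta/(2N)$. The inequalities in (14) become strict, and $\|s\|<1$. Rounding then gives a rational pair satisfying (14) with

$$s_k>0,\qquad\|s\|\le1,\qquad S:=\|\mathbf a\|^2>\rho'-1.$$

This pair does not depend on the instance. The rational matrices

$$F_k=\frac{\Delta_k\mathbf a\,\begin{bmatrix}a(k)^T&s_k\end{bmatrix}}{\|a(k)\|^2+s_k^2}$$

have norm at most $\ell$, and they map $(a(k),s_k)$ to $\Delta_k\mathbf a$.

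Given an instance of Lemma 3, put $q=t/\sqrt m$ and form the model

$$\begin{aligned}z(k+1)&=C_kz(k)+F_k\begin{bmatrix}z(k)\\q^Tu(k)\end{bmatrix},\\u(k+1)&=C_ku(k)+\mu_k,\\y(k+1)&=C_ky(k)+(1+S)\,c(t,\pi).\end{aligned}\tag{22}$$

The vectors $q$ and $c$ are padded with zeros to lengths divisible by $n_x$. The parameters are $t$, $\pi$ and the $\mu_k$. Set $z(0)=0$ and $y(0)=0$, and bound the absolute values of the entries of $u(0)$ and $\mu_k$ by an integer exceeding $1+\max_k\|C_k\|$. The data are $\mathbf a$ for $\mathbf z$, and zero for $\mathbf u$ and $\mathbf y$. The model has the form (10). It satisfies A2 because $\|q\|\le1$ on the whole box.

In the Yes case, choose $c=0$ and $\|q\|=1$. With $\tau=S/(1+S)$, take $u(k)=\tau s_kq$ for $k<N$ and $u(N)=0$, which the box allows. Then $\mathbf z=\tau\mathbf a$ and $\mathbf y=0$, so

$$J^*\le\tau^2+(1-\tau)^2S=\frac S{1+S}.\tag{23}$$

In the No case, consider any feasible point. If $\|c\|>1$, then $J\ge\|y(1)\|^2>S$. Otherwise $\|q\|^2\le14\delta$. The sequence $\mathbf z$ satisfies (14) with $q^Tu(k)$ in place of $s_k$, so Lemma 1 gives $\|\mathbf z\|^2\le14\delta\gamma\|\mathbf u\|^2$. Consequently,

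$$\sqrt S\le\|\mathbf z-\mathbf a\|+\sqrt{14\delta\gamma}\,\|\mathbf u\|\le\sqrt{(1+14\delta\gamma)J}.$$

Both alternatives give

$$J^*\ge\frac S{1+14\delta\gamma}.\tag{24}$$

Since $\rho'<1+S$, a small enough $\delta$ makes the bound (24) exceed $\rho'$ times the bound (23). Let $\varepsilon_0$ be half the difference. The cost of any point satisfying (18) then distinguishes the two cases.

*Part (b).* Choose $K$ with $S=\ell^2+\dots+\ell^{2K}>\rho'-1$, and start from $x(0)=\bar x(0)=0$. For each $i=1,\dots,m$, append $K+1$ time steps. The first applies $x\mapsto\mu_i$ with $\mu_i\in[-1,1]$, the second applies $x\mapsto\ell t_ix$, and the others apply $x\mapsto\ell x$. The data for the resulting states are $0,\ell,\dots,\ell^K$. This segment costs

$$\mu_i^2+S(1-t_i\mu_i)^2\ge\frac S{1+St_i^2},$$

and equality is attainable when $t_i=\pm1$. Finally, for each component $c_j$, append one step $x\mapsto m(1+S)c_j$ with datum zero.

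In the Yes case, $J^*\le mS/(1+S)$. In the No case, either $\|c\|>1$ and $J>mS$, or Jensen's inequality gives $J\ge mS/(1+14\delta S)$. The conclusion follows as in part (a).

*Part (c).* Use (22) with the extremal pair itself, taking $F_k=0$ if its denominator vanishes. Omit $y$, and let $q$ have one free entry in $[-1,1]$. The choice leading to (23) and its negative are both feasible and cost $\gamma/\rho$. Their midpoint has $\mathbf u=0$ and $\mathbf z=0$, and costs $\gamma$. At that midpoint, any convex $\tilde V\le J$ satisfies $\tilde V\le\gamma/\rho=J/\rho$. ■

### C. Proof of Theorem 3

*(a)* Condition (6) reduces to $w_{k-1}\ge\ell^2(1+w_k)$. Its smallest solution is $w_k=\ell^2+\dots+\ell^{2(N-k)}$, whose largest entry is $w_0$.

*(b)* Parseval's identity gives $\ell^2\|\mathbf a\|^2\le\kappa^2\sum_k\|\Delta_k\mathbf a\|^2$ when $a(0)=0$. For $\kappa<1$, the constant weights $w_k=\kappa^2/(1-\kappa^2)$, $k<N$, are therefore admissible.

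Conversely, choose $|z|=1$ and a complex unit vector $\varphi$ with $\|(zI-C)\varphi\|=\ell/\kappa$. Set $a(0)=0$ and $a(k)=z^k\varphi$ for $k\ge1$, regarded as two real copies. Then (14) holds with $s_0^2=\ell^{-2}$ and $s_k^2=\max(\kappa^{-2}-1,0)$ for $k\ge1$. Lemma 1 yields

$$\gamma\ge\frac N{\ell^{-2}+(N-1)\max(\kappa^{-2}-1,0)},$$

which proves the remaining claims.

*(c)* Condition (6) decouples over coordinates, so take $n_x=1$. Maximize its left side minus its right side by backward dynamic programming. The value at time $k\ge1$ is $\ell^{-1}\Pi_ka(k)^2$, where $\Pi_N=\ell$ and

$$\Pi_k=\ell(1+w_k)+\frac{w_k\Pi_{k+1}}{w_k-\ell\Pi_{k+1}}=\Pi_{k+1}+\ell\left(1+w_k+\frac{\Pi_{k+1}^2}{w_k-\ell\Pi_{k+1}}\right).\tag{25}$$

The weights are admissible exactly when $w_k>\ell\Pi_{k+1}$ for $1\le k<N$ and $w_0\ge\ell\Pi_1$.

For any $g>0$, let

$$f_g(\Pi)=1+\inf_{0<w\le g}\left(w+\frac{\Pi^2}w\right)=\begin{cases}1+2\Pi,&0\le\Pi\le g,\\1+g+\Pi^2/g,&\Pi\ge g.\end{cases}$$

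The solution of $\dot\Pi=f_g(\Pi)$, $\Pi(0)=0$, escapes at time $\int_0^\infty d\Pi/f_g(\Pi)=\Lambda(g)$. The function $\Lambda$ increases continuously and strictly from $0$ to $\infty$.

Suppose $\Lambda(g)>\lambda$, and put $w(\Pi)=\min(g,\Pi+\eta)$ with $\eta>0$. The right side of $\dot\Pi=1+w(\Pi)+\Pi^2/w(\Pi)$ is at most $f_g+\eta$. For small $\eta$, its solution from zero is therefore bounded on $[0,\lambda]$. With $w_k=w(\Pi_{k+1})\ge\min(g,\eta)$, recursion (25) is Euler's scheme for this equation, up to $O(\ell^2)$ per step on bounded sets. The $\Pi_k$ thus remain bounded as $N\to\infty$. Hence these weights are admissible for large $N$, and $\gamma\le g$.

Suppose $\Lambda(g)<\lambda$, and assume that admissible weights $w_k\le g$ exist for arbitrarily large $N$. By (25), $\Pi_k\ge\Pi_{k+1}+\ell f_g(\Pi_{k+1})$. Since $f_g$ is increasing, the $\Pi_k$ dominate the Euler iterates of $\dot\Pi=f_g(\Pi)$. Therefore $\Pi_{k_0}\to\infty$ for $k_0=\lfloor(\lambda-\Lambda(g))/\ell\rfloor$. On the other hand, the first form of (25) gives $1/\Pi_k\le1/\Pi_{k+1}-\ell/g$. Summing over $1\le k<k_0$,

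$$\frac1{\Pi_{k_0}}\ge\frac{(k_0-1)\ell}g\longrightarrow\frac{\lambda-\Lambda(g)}g>0,$$

a contradiction. Hence $\gamma>g$ for large $N$. The two cases together prove the limit. ■

## V. Case Studies

Both examples use $C_k=0$ and are treated analytically.

### A. A scalar model on which the two-step method stalls

Let $0<\ell\le1$, $\eta>0$, $N$ even and $\bar{\mathbf x}=0$. Take $p\in[0,1]$, a sufficiently large interval $\mathbb X_0$, and

$$x(k+1)=\begin{cases}\ell(1-2p)x(k)+1+\eta p,&k\text{ even},\\ \ell x(k),&k\text{ odd}.\end{cases}\tag{26}$$

Assumptions A1, A2 and (10) hold.

Step 1 of [1] minimizes $x(0)^2+\frac N2(1+\eta p)^2$. It returns $p=0$ and a state sequence that vanishes at even times. The product $p\,x(k)$ therefore drops out of the linearization. The trajectories available to Step 2 are $\ell^kx(0)+(1+\eta p)\psi(k)$, where $\psi$ solves (26) with $p=0$ and $\psi(0)=0$. Their least cost for a given $p$ is $(1+\eta p)^2J_0$, where $J_0>0$ is the least true cost at $p=0$. Step 2 thus returns $p=0$ again, with cost $J_0$.

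For $\ell=1$, one has $\psi(k)=\frac12(k+(k\bmod2))$. The two summands are uncorrelated over $0\le k\le N$, so $J_0\ge N(N+1)(N+2)/48$. The constant $(1+\eta)/2$ is a trajectory for $p=1$. Hence

$$\frac{J_0}{J^*}\ge\frac{N(N+2)}{12(1+\eta)^2}.\tag{27}$$

For $\ell<1$, the model has periodic trajectories $(\ell X,X,\ell X,X,\dots)$. Here $X=1/(1-\ell^2)$ at $p=0$, and $X=(1+\eta)/(1+\ell^2)$ at $p=1$. Changing the initial state at $p=0$ adds a multiple of $\ell^k$, which lowers the cost by at most a constant independent of $N$. Hence

$$\liminf_{N\to\infty}\frac{J_0}{J^*}\ge\frac1{(1+\eta)^2}\left(\frac{1+\ell^2}{1-\ell^2}\right)^2.\tag{28}$$

In both regimes the two-step method loses a factor of order $\rho^2$, while the single problem (13) loses at most $\rho$. Table I gives some values. There is no conflict with [1], whose theorem concerns data near a trajectory.

**TABLE I. Ratio of the delivered cost to $J^*$.**

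| Setting | Steps 1 and 2 of [1] on (26), small $\eta$ | Problem (13), any model satisfying A1, A2 and (10) |
|---|---|---|
| $\ell=0.9$, large $N$ | $\ge90$ | $\le5.27$ |
| $\ell=0.99$, large $N$ | $\ge9900$ | $\le50.3$ |
| $\ell=1$, $N=200$ | $\ge3366$ | $\le201$ |

### B. The harmonic oscillator

An oscillator with unknown frequency and damping can be written as

$$x(k+1)=\begin{bmatrix}p_1&-p_2\\p_2&p_1\end{bmatrix}x(k),\qquad\|p\|\le1.\tag{29}$$

Here $\ell=1$, so (13) comes within the factor $N+1$ of the best fit for any data. On the circle $\|p\|=1$ one has $MM^T=E$, and therefore $V=J$. Thus $V$ is a convex extension to the disc of the multimodal cost of frequency estimation. Whenever the solution of (13) is undamped, it is a global minimizer of the original PEP.

## VI. Conclusion

The best global guarantee for least-squares estimation in parameter-affine models has been determined for every splitting of the form (4) with a globally Lipschitz remainder. The factor $\rho$ is reached, up to an arbitrarily small additive term, by cuts obtained from a weighted form of Step 1 of [1]. For state-affine models it is reached by one semidefinite program. No convex function approximates the cost more closely over the whole class, and no polynomial-time method guarantees a smaller factor unless P = NP.

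The analysis requires full state measurements and leaves the states after $x(0)$ unconstrained. For a model that is only locally Lipschitz, such as the Lotka-Volterra model, it applies after $h_k$ is composed with the projection onto a compact convex region. The guarantee then concerns the modified model. The hardness results use a growing number of parameters, so they do not exclude better factors for a fixed small model.
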